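# Sparsity Analysis of ECOC Kernel Machines with the Best Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of an error correcting output code (ECOC) kernel machine is bounded through its number of support vectors, and it has been proposed to choose the kernel and the code so that this number is small. We ask how small it can be made. Consider $k$ classes of $n$ samples each, $m=nk$, a random code of length $l$, and the best kernel shared by all columns. We prove that the number of support vectors per column passes through three regimes. It is of order $\log l$ until $l$ is nearly $m$. It then jumps to $(1+o(1))k/\log_2 n$ and stays there until $l$ is nearly $m^2$. Finally it rises to $(1/2+o(1))k$, and this transition takes place exactly at the order $l=m^2\log n$. When $n\ge l$, we also give an exact formula for every binary code whose columns are distinct up to sign.

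**Keywords:** Error correcting output codes (ECOC) · Kernel machines · Support vectors · Teaching plans

## 1 Introduction

A problem with many classes is often solved by training one binary classifier for each column of a coding matrix [1, 2]. When these classifiers are support vector machines, their support vectors control both the cost of prediction and the effect of deleting a sample. Passerini, Pontil and Frasconi [3] used the dual coefficients to bound the leave-one-out error. Xue, Wang and Fu [4] bounded the pointwise hypothesis stability by a multiple of the total number of support vectors. They proposed this count as a criterion for kernel selection and code design. This raises a basic question: what is the smallest count that a given coding matrix allows?

One line of work counts support vectors for a single task and a prescribed kernel. Steinwart [5] related their proportion to the Bayes risk, and Hsu, Muthukumar and Xu [6] gave conditions under which every sample is a support vector. Liu and Zhu [9] let a teacher choose the samples for one target.

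Another line lets the kernel adapt to many tasks, but measures other quantities. The counting argument of Alon, Frankl and Rödl [7] shows that a typical $k\times l$ sign matrix needs dimension of order $k$ when $l\ge k$, and at least $(1/2-o(1))k$ when $l/k^2\to\infty$. Ben-David, Eiron and Simon [8] proved limitations on dimension and margin. Low dimension implies few support vectors, but for $l\ge k$ this route gives nothing below order $k$, and it gives no lower bound.

In this paper we determine how the optimal count depends on the code length. Theorem 1 gives the three regimes described in the abstract, with exact constants in the last two. To our knowledge none of them was known. The main construction makes the training problem itself look up a stored column, obtaining about $\log_2 n$ labels from each support vector.

Several tools are borrowed. Teaching plans come from Zilles et al. [10] and Gao et al. [11]. We use the Sauer bound of Samei et al. [12] for such plans, and a count of cube edges in the spirit of [13]. Lookup tables and digit extraction are known techniques for neural networks [14–16]. Fearnley et al. [17], following Krentel, used geometrically decreasing weights to simulate circuits in quadratic programs.

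Section 2 fixes the setting, Sect. 3 proves the main theorem, Sect. 4 applies it to model selection and code design, and Sect. 5 concludes.

## 2 ECOC Kernel Machines

### 2.1 ECOC

The training set consists of distinct points $x_1,\dots,x_m$ with classes $y_i\in\{1,\dots,k\}$. Each class has $n$ samples. A coding matrix $M\in\{\pm1\}^{k\times l}$ has columns $z^1,\dots,z^l$. A column $z$ gives sample $i$ the binary label $b_i=z_{y_i}$. A *random code* has independent uniform entries.

Logarithms are to base 2, $h_+=\max(h,0)$, and "with high probability" means with probability tending to one.

### 2.2 Kernel Machines

All columns share a positive semidefinite kernel $K$ and a constant $C>0$, as in the experiments of [4]. The machine $f_z$ is the unique minimizer of

$$F_z(f)=\tfrac12\|f\|_K^2+C\sum_{i=1}^m(1-b_if(x_i))_+ . \tag{1}$$

It has the form $f=\sum_i\alpha_ib_iK(x_i,\cdot)$, where $\alpha$ is any solution of the optimality conditions

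$$0\le\alpha_i\le C,\qquad \alpha_i<C\Rightarrow b_if(x_i)\ge1,\qquad \alpha_i>0\Rightarrow b_if(x_i)\le1. \tag{2}$$

The support vectors are the samples with $\alpha_i>0$, and $N_{K,C}(z)$ is their number. If (2) has several solutions, we take a sparsest one. Clearly $N_{K,C}(-z)=N_{K,C}(z)$. With $\kappa=\max_iK(x_i,x_i)$, the stability bound of [4] is

$$\delta=\frac{2\kappa C}{m}\sum_{s=1}^lN_{K,C}(z^s). \tag{3}$$

## 3 Support Vector Cost of ECOC Kernel Machines

### 3.1 Support Vector Cost

**Definition 1 (Support Vector Cost).** The support vector cost of $M$ is

$$\nu(M)=\min_{K,C}\frac1l\sum_{s=1}^lN_{K,C}(z^s).$$

Every positive semidefinite $m\times m$ matrix is the Gram matrix of some kernel. Hence $\nu(M)$ depends only on $M$ and $n$.

Besides standard concentration inequalities, we use three known facts.

- **(F1)** Any $P$ real polynomials of degree at most $D$ in $v\le P$ variables take at most $(8eDP/v)^v$ sign patterns in $\{-,0,+\}^P$. This is a form of Warren's theorem [18].
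- **(F2)** If $A$ has full column rank, the signs of its maximal minors determine the set of sign vectors of the vectors $Ax$ [19].
- **(F3)** At least $|B|\log(2^k/|B|)$ edges of the cube leave any nonempty set $B\subseteq\{\pm1\}^k$ [20].

### 3.2 Teaching Plans

The following is a sign-symmetric version of the notion in [10].

**Definition 2 (Teaching Plan).** A teaching plan for $M$ is an ordering of its columns together with nonempty sets of classes $T_1,\dots,T_l$, such that $z^s$ agrees on $T_s$ with neither $z^t$ nor $-z^t$ whenever $t$ precedes $s$. Its size is $\sum_s|T_s|$.

**Lemma 1.** Fix $K$ and $C$, and let $T(z)$ be the set of classes containing a support vector of $z$.

(i) If the columns of $M$ are distinct up to sign, the sets $T(z^s)$ form a teaching plan in a suitable order.

(ii) For uniform $z$, the variable $\min(N_{K,C}(z),k)$ stochastically dominates $\mathrm{Bin}(k,1/2)$.

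**Proof.** By (2), $T(z)$ is nonempty. Put $V(z)=\min F_z$. We claim that

$$z'\ne z\ \text{ and }\ z'=z\text{ on }T(z)\quad\Longrightarrow\quad V(z')>V(z). \tag{4}$$

Let $F^\circ$ be $F_z$ with only the loss terms of the support vectors retained. By (2), its unique minimizer is $f_z$ and its minimum is $V(z)$. Since $F_{z'}\ge F^\circ$, we have $V(z')\ge V(z)$, and equality would force $F_{z'}(f_z)=F^\circ(f_z)$. But on a class where $z'\ne z$, the function $f_z$ has margin at most $-1$ for $z'$, and so has positive loss. This proves (4).

Ordering the columns by nondecreasing $V$ gives (i), because $V(-z)=V(z)$.

Part (ii) follows from (4) by the Sauer bound of [12], whose proof we recall. The polynomial $z'\mapsto\prod_{c\in T(z)}(1+z_cz'_c)$ is nonzero at $z$ and vanishes at every other $z'$ with $V(z')\le V(z)$. These polynomials are therefore linearly independent. So at most $\sum_{j\le d}\binom kj$ of them have degree at most $d$. Finally, $|T(z)|\le\min(N_{K,C}(z),k)$. ∎

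Part (i) has a converse.

**Lemma 2.** If $M$ has a teaching plan in which every class lies in at most $n$ of the sets $T_s$, then $l\,\nu(M)\le\sum_s|T_s|$.

**Proof.** Number the columns in the order of the plan, and write $b_i^s=z^s_{y_i}$. Choose pairwise disjoint sets $I_s$ of samples, where $I_s$ consists of one sample from each class of $T_s$.

Define an $m\times l$ matrix $H$ by $H_{it}=b_i^t$ for $i\in I_t$ and $H_{it}=2b_i^t$ otherwise. Put

$$\Gamma_{st}=\frac{100^s}{|T_s|}\sum_{i\in I_s}b_i^sH_{it}.$$

Then $\Gamma_{ss}=100^s$, and $|\Gamma_{st}|\le2\cdot100^s$ for $s<t$.

For $t<s$, the product $b_i^sb_i^t$ takes both signs on $I_s$. By increasing one number $b_i^tH_{it}$ with $i\in I_s$, we can thus give $\Gamma_{st}$ any value without changing another entry of $\Gamma$. We use this freedom to make $\Gamma_{st}=\Gamma_{ts}$.

The matrix $(10^{-s-t}\Gamma_{st})$ now has unit diagonal, and its other entries are at most $2\cdot10^{-|s-t|}$ in absolute value. It is strictly diagonally dominant, so $\Gamma$ is positive definite.

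Take the Gram matrix $K=H\Gamma^{-1}H^{\mathsf T}$ and $C>100^l$. For column $s$, set $\alpha_i=100^s/|T_s|$ on $I_s$ and $\alpha_i=0$ elsewhere. Then $\sum_i\alpha_ib_i^sK_{ij}=H_{js}$. The margin is $1$ on $I_s$ and at least $2$ elsewhere, so (2) holds. ∎

**Lemma 3.** Let $k,l\to\infty$ with $\log l/\log\log k\to\infty$. With high probability, every teaching plan for a random code has size at least $(1/4-o(1))\,l\log l$.

**Proof.** Let $\mu$ be the uniform measure on $\{\pm1\}^k$. Put $\eta=\log^4(kl)/l$, so that $\log(1/\eta)\sim\log l$. Fix an integer $1\le d\le\log l$. By a *subcube* we mean a set obtained by fixing at most $d$ coordinates.

To *prune* a set $A$, repeatedly delete $A\cap Q$, where $Q$ is the first subcube in a fixed enumeration with $0<\mu(A\cap Q)\le\eta$, until no such $Q$ remains. Given subcubes $Q_1,\dots,Q_j$, start from the whole cube, prune, delete $Q_1$, prune, and so on, ending with a pruning. Let $Z$ be the union of all pieces deleted during pruning.

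The deleted pieces and the final remainder partition the cube. Charge each edge joining two parts to its endpoint that was deleted first. The direction of that edge is a fixed coordinate of the subcube used in that deletion, so there are at most $d2^k$ such edges. Applying (F3) to each pruned piece gives

$$\mu(Z)\le\frac{2d}{\log(1/\eta)}. \tag{5}$$

There are at most $(2k+2)^{d/\eta}=\exp(O(l/\log^2l))$ sequences of length $j\le1/\eta$. By Hoeffding's inequality, with high probability every resulting set $Z$, for every $d$, contains at most $(\mu(Z)+(\log l)^{-1/2})\,l$ columns.

Now take any teaching plan, and call a column *short* if $|T_s|\le d$. Choose the sequence as follows. After each pruning, take the short column $z^s$ that is latest in the plan among those still in $A$. Delete the subcube of words that agree with $z^s$ on $T_s$. Stop when no short column remains after a pruning.

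Each such deletion removes exactly one short column. It also removes measure more than $\eta$, because $A$ was pruned. So there are at most $1/\eta$ such deletions, and all other short columns lie in $Z$.

By (5), the proportion of columns with $|T_s|>d$ is at least $1-2d/\log(1/\eta)-o(1)$, uniformly in $d$. Summing over $d\le\frac12\log(1/\eta)$ proves the lemma. ∎

### 3.3 Counting Kernels

**Lemma 4.** Let $1\le d\le k$. As $K$ and $C$ vary, the number of distinct functions $z\mapsto\min(N_{K,C}(z),d)$ is at most $\exp(O(m^2d\log(em/d)))$.

**Proof.** Put $\gamma_i=\alpha_ib_i/C$ and $G=CK$. Whether (2) holds depends only on $z$ and on the signs of the $5m$ affine forms

$$\gamma_i,\qquad\gamma_i\pm1,\qquad(G\gamma)_i\pm1 .$$

These signs also determine the support of $\gamma$.

Restrict $\gamma$ to a set of $d$ samples and add the constant form $1$. The coefficient matrix is $(5m+1)\times(d+1)$ and has full column rank. By (F2), the function in the lemma is determined by the signs of the maximal minors of all these matrices. The number of minors is

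$$P=\binom md\binom{5m+1}{d+1}=\exp(O(d\log(em/d))). \tag{6}$$

Each is a polynomial of degree at most $d+1$ in the $m^2$ entries of $G$. So there are at most $(8e(d+1)P)^{m^2}$ sign patterns, by (F1) if $P\ge m^2$ and trivially otherwise. ∎

### 3.4 Kernels That Store a Table

Fix an ordering of the samples and a strictly lower triangular matrix $B$. For labels $b\in\{\pm1\}^m$, define the *input* $g_i$ and *output* $u_i$ of sample $i$ recursively by

$$g_i=\sum_{j<i}B_{ij}u_j,\qquad u_i=b_i(1-b_ig_i)_+ . \tag{7}$$

Call sample $i$ *idle* if $b_ig_i>1$.

**Lemma 5.** For every $B$ there are $K$ and $C$ such that, for all $b$, no idle sample is a support vector.

**Proof.** Let $L=I+B$ and $K=L\,\mathrm{diag}(\varepsilon^{-1},\dots,\varepsilon^{-m})\,L^{\mathsf T}$. Write the values of $f$ on the samples as $Lv$. The hard margin problem becomes

$$\min\sum_i\varepsilon^iv_i^2\quad\text{subject to}\quad b_i\Big(v_i+\sum_{j<i}B_{ij}v_j\Big)\ge1\ \text{ for all } i.$$

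We show by induction on $i$ that its solution satisfies $v_i\to u_i$ as $\varepsilon\to0$. Let $v'$ agree with $v$ before position $i$ and follow the recursion (7) from position $i$ on. Then $v'$ is feasible, and $v'\to u$ by the induction hypothesis. Optimality of $v$ gives

$$v_i^2\le\sum_{j\ge i}\varepsilon^{j-i}(v'_j)^2\to u_i^2 .$$

This suffices if $u_i=0$. Otherwise feasibility gives $b_iv_i\ge|u_i|-o(1)$, and again $v_i\to u_i$.

The margin of an idle sample therefore tends to $b_ig_i>1$. There are finitely many $b$, so one small $\varepsilon$ makes all these margins exceed $1$. If $C$ exceeds all the hard margin multipliers, these multipliers satisfy (2), and they vanish on idle samples. ∎

**Lemma 6.** Let $\beta,\omega\ge0$, $q\ge1$ and $a$ be integers with $r:=2\beta+\omega<a\le k$. Put $w=2^\omega$ and $p=\lceil(k-a)/q\rceil$, and suppose that

$$2^{\beta+1}+w+wp\,2^q\le a\lfloor(n-1)/2\rfloor. \tag{8}$$

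Let $\Pi$ be any table that assigns signs for the classes $a+1,\dots,k$ to each word in $\{\pm1\}^r$. Then there are $K$ and $C$ such that every $z$ with $z_1=1$ satisfies

$$N_{K,C}(z)\le4+wp+\#\{c\le a:z_c=-1\}+\#\{c>a:z_c\ne\Pi(z_2,\dots,z_{r+1})_c\}. \tag{9}$$

**Proof.** We place the samples one at a time and choose their inputs. A *signal* is a fixed linear combination of outputs already placed, viewed as a function of $z$. Any signal can serve as the next input. The letter $W$ denotes a sufficiently large constant, chosen anew at each use. Such constants exist because there are finitely many $z$. By Lemma 5, it is enough to count the samples that are not idle.

*Step 1: reading labels.* Place a sample of class 1 with input $0$. Its output is $1$, so constants are signals.

For $2\le c\le a$, place a sample of class $c$ with input $2$. It is idle if $z_c=1$ and has output $u=-3$ otherwise. Thus $z_c=1+2u/3$ is a signal.

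Split $(z_2,\dots,z_{r+1})$ into words $A_1,A_2,A_3$ of lengths $\beta,\beta,\omega$. The Hamming distance $\Delta$ from $A_j$ to any fixed word is a signal.

*Step 2: gates.* Given a signal $h$, place two unused samples of one class $c\le a$, with inputs

$$1-h-W(1-z_c)\qquad\text{and}\qquad-1+h+W(1+z_c).$$

If $z_c=1$, the first has output $h_+$ and the second is idle. If $z_c=-1$, the first is idle and the second has output $-h_+$. The difference of the outputs is therefore the signal $h_+$.

We call this pair a *gate*, and call it *active* if $h\ge0$. An active gate has one sample that is not idle, and an inactive gate has none. The right side of (8) is the number of gates available.

*Step 3: lookup.* Put $R=2^q$. Cut each table entry into $p$ blocks of $q$ signs, padding the last block, and read each block as a digit in base $R$. List $\{\pm1\}^\omega$ as $\psi_0,\dots,\psi_{w-1}$.

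For $\xi,\zeta\in\{\pm1\}^\beta$, let $j_1,\dots,j_{wp}$ be the digits of $\Pi(\xi,\zeta,\psi_0),\dots,\Pi(\xi,\zeta,\psi_{w-1})$, and put

$$t(\xi,\zeta)=\sum_{i=1}^{wp}j_iR^{-i}+\tfrac12R^{-wp}\in(0,1).$$

Place the gates

$$e_\xi=(1-2\Delta(\xi,A_1))_+,\qquad e'_\zeta=\Big(\sum_\xi t(\xi,\zeta)e_\xi-\Delta(\zeta,A_2)\Big)_+ .$$

Only $e_{A_1}$ and $e'_{A_2}$ are active. The signal $t_0=\sum_\zeta e'_\zeta$ equals $t(A_1,A_2)$.

*Step 4: one digit per active gate.* Suppose a signal $t$ satisfies, for every $z$, $Rt=j+t'$ with an integer $0\le j<R$ and $0<t'<1$. Place $R$ gates in the order $i=R-1,\dots,0$:

$$o_i=\Big(Rt-i-W\sum_{i'>i}o_{i'}\Big)_+ . \tag{10}$$

The argument is negative for $i>j$ and equals $t'$ for $i=j$. For $i<j$ it is at most $R-Wt'<0$. So only gate $j$ is active, and $t'=\sum_io_i$ is again a signal.

Apply this operation $(w-1)p$ times, starting from $t_0$. Let $t_v$ be the signal obtained after $vp$ operations. Its first $p$ digits encode $\Pi(A_1,A_2,\psi_v)$.

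Next place the $w$ gates $(t_v-\Delta(\psi_v,A_3))_+$. Only the gate with $\psi_v=A_3$ is active, and their sum is that $t_v$. Apply (10) another $p$ times to this sum. The active gates of these last $p$ operations are indexed by the digits of $\Pi(A_1,A_2,A_3)$.

*Step 5: prediction.* For $c>a$, take the gates $o_i$ of the operation, among the last $p$, that corresponds to the block containing $c$. Let $\sigma_c(i)$ be the sign that digit $i$ gives to $c$. Place one sample of class $c$ with input $g=W\sum_i\sigma_c(i)o_i$. It is idle whenever the table predicts $z_c$ correctly.

In all cases its output $u$ satisfies $z_c(g+u)\ge1$. The other samples of the class are therefore idle when given the input $2(g+u)$. The unused samples of each class $c\le a$ receive the input $2z_c$ and are also idle.

We have used $2^{\beta+1}+w+wpR$ gates, of which $3+wp$ are active. Adding the samples from Steps 1 and 5 gives (9). ∎

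### 3.5 Support Vector Cost of Random Codes

**Theorem 1.** Let $k,n,l\to\infty$ with $\log n=O(\log k)$. Put $m=nk$ and $\rho=l/(m^2\log n)$. For a random code $M$, the following statements hold with high probability.

**(a)** If $\log l/\log\log k\to\infty$ and $l\le m/(4\log m)$, then
$$(1/4-o(1))\log l\le\nu(M)\le(1+o(1))\log l .$$

**(b)** If $l/m\to\infty$ and $l=o(m^2/\log^3n)$, then
$$\nu(M)=(1+o(1))\frac{k}{\log n}.$$

**(c)** If $\rho\to0$, then $\nu(M)=o(k)$. If $\rho\to\infty$, then
$$\nu(M)=(1/2+o(1))\,k.$$
If $\rho$ stays in a compact subset of $(0,\infty)$, then $\nu(M)/k$ stays in a compact subset of $(0,1/2)$.

**Proof.** *Part (a).* Since $l^22^{-k}\to0$, the columns are distinct up to sign with high probability. Lemmas 1(i) and 3 give the lower bound.

For the upper bound, put $h=\lceil3\log l\rceil$. For large $k$ we have $h\le k$ and $lh\le m$. List the classes cyclically and assign to column $s$ the $s$th run of $h$ consecutive classes. Every class lies in at most $n$ runs.

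Let $T_s$ be the shortest initial part of this run on which $z^s$ differs from every other column and from its negative. If there is none, let $T_s$ be the whole run. The first $j$ classes fail with probability at most $l2^{1-j}$. So the sets $T_s$ form a teaching plan with probability at least $1-2/l$, and $\mathbb E(|T_s|-\log l)_+=O(1)$. Markov's inequality and Lemma 2 complete the proof.

*Lower bound in (b).* Fix $0<\varepsilon<1$ and put $h=\lfloor(1-\varepsilon)kl/\log n\rfloor$. We count the matrices with $l\,\nu(M)\le h$.

Choose a set $E$ of $h$ pairs (sample, column) that contains all the support vectors. Fix one representative sample in each class. The $kl$ values of the machines at the representatives are quadratic polynomials in $km+h$ variables. These are the kernel values at the representatives and the signed coefficients indexed by $E$.

By (2), the sign of each value equals the corresponding entry of $M$, unless its pair lies in $E$. So by (F1) the number of matrices is at most

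$$\binom{ml}{h}\,2^h\left(\frac{16e\,kl}{km+h}\right)^{km+h}.$$

The logarithm of the first factor is at most $h(\log n+O(\log\log n))=(1-\varepsilon+o(1))kl$. The other two factors are $2^{o(kl)}$, because $km+h=o(kl)$. The total is $o(2^{kl})$.

*Lower bounds in (c).* Take $d=\lceil\theta k\rceil$ with $\theta\in(0,1]$ fixed. For large $k$ and $n$, Lemma 4 leaves at most $\exp(c_0\theta m^2k\log n)$ functions, where $c_0$ is an absolute constant.

First let $\theta=1$. For each function, Lemma 1(ii) and Hoeffding's inequality give

$$\Pr\Big[\sum_s\min(N_{K,C}(z^s),k)\le(1/2-\varepsilon)kl\Big]\le e^{-2\varepsilon^2kl}. \tag{11}$$

A union bound with $\varepsilon^2=c_0/\rho$ shows that $\nu(M)\ge(1/2-\sqrt{c_0/\rho}\,)k$ with high probability. This is the lower bound for $\rho\to\infty$.

Next suppose $\rho\ge\rho_0>0$, and take $\theta=\min(1/4,\rho_0/(40c_0))$. If $\nu(M)<d/2$, then for some $K$ and $C$ at least half of the columns have fewer than $d$ support vectors. For a fixed function, each column has this property with probability at most $e^{-k/8}$, by Lemma 1(ii). The total probability is at most

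$$\exp(c_0\theta m^2k\log n)\,2^le^{-kl/16}\to0.$$

Hence $\nu(M)\ge\theta k/2$ with high probability.

*The table.* For the remaining upper bounds, multiply each column by its first entry. This preserves $\nu(M)$, and the other entries remain independent and uniform. Call $(z_2,\dots,z_{r+1})$ the *address* of $z$. In Lemma 6, let $\Pi$ store the coordinatewise majority of the columns with each address.

Let $X$ be the proportion of entries in rows $c>a$ that $\Pi$ predicts wrongly. Then

$$\mathbb EX\le\min\left(l2^{-r},\ \frac12-\frac1{4\sqrt{1+l2^{-r}}}\right). \tag{12}$$

The first bound holds because a column with an unshared address is predicted exactly. For the second, a sum of $j$ random signs has mean absolute value at least $\sqrt{j/3}$, by its second and fourth moments. A group of $j$ columns thus has expected error proportion at most $1/2-1/(4\sqrt j)$. The group of a given column has mean size at most $1+l2^{-r}$, and Jensen's inequality applies.

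Changing one column changes $X$ by at most $1/l$. By McDiarmid's inequality, $X=\mathbb EX+o(1)$ with high probability.

In all cases below we take $q=\lfloor\log(n/\log n)\rfloor$. Then

$$p\le(1+o(1))\,k/\log n,\qquad p\,2^q=O(m/\log^2n).$$

All our choices will have $r=O(\log m)=o(k/\log n)$.

*Upper bound in (b).* Take $w=1$, and choose $\beta$ so that $l\log n=o(4^\beta)$ and $4^\beta=o(m^2/\log^2n)$. Condition (8) holds for some $a>r$ with $a=o(k/\log n)$. By (12) and Markov's inequality, $X=o(1/\log n)$ with high probability. Averaging (9) over the columns gives

$$\nu(M)\le4+p+a+kX\le(1+o(1))\,k/\log n.$$

*Upper bounds in (c).* Suppose $\rho\to0$, and put $\varepsilon=\max(\rho^{1/4},1/\log n)$. Choose powers of two with $\varepsilon m\le2^\beta<2\varepsilon m$ and $\varepsilon\log n\le w<2\varepsilon\log n$. Condition (8) holds for some $a>r$ with $a=O(\varepsilon k)$. Moreover $wp=O(\varepsilon k)$ and $\mathbb EX\le\rho/\varepsilon^3\le\varepsilon$. So (9) gives $\nu(M)=o(k)$.

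Suppose $\rho\le\rho_1$, and fix $\varepsilon>0$. Take $a=\lfloor k/2\rfloor$, $m/40<2^\beta\le m/20$ and $\varepsilon\log n\le w<2\varepsilon\log n$. The left side of (8) is at most $m/10+o(m)$, and the right side is $(1/4-o(1))m$. Also $l2^{-r}\le1600\rho_1/\varepsilon$. By (9), (12) and the law of large numbers,

$$\frac{\nu(M)}k\le\frac12+2\varepsilon-\frac1{8\sqrt{1+1600\rho_1/\varepsilon}}+o(1).$$

The subtracted term has order $\sqrt\varepsilon$. For small fixed $\varepsilon$, the right side is therefore below $1/2$ by a positive constant.

Finally, taking $a=k$ and $\beta=\omega=0$ in (9) gives $\nu(M)\le(1/2+o(1))k$ for every $\rho$. ∎

**Remark.** The lower bounds hold for all kernels and all values of $C$. The upper bounds use specially built kernels with very large $\kappa C$. They concern the count in (3), and they do not make $\delta$ itself small. Sharing the kernel is essential: with a separate kernel for each column, one support vector suffices, by Lemma 2 with $l=1$.

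## 4 Application of the Support Vector Cost

### 4.1 Model Selection

Theorem 1 makes no use of the positions of the samples. An unrestricted kernel search can thus reach $o(k)$ support vectors per column whenever $l=o(m^2\log n)$, even if the classes were assigned at random. Tuning a Gaussian width, as in [4], loses this ability at a much smaller code length.

**Corollary 1.** Fix a training set in Euclidean space and a constant $C$, and let $K_\sigma(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$. For a random code, with probability at least $1-m^{-k}$,

$$\min_{\sigma>0}\frac1l\sum_sN_{K_\sigma,C}(z^s)\ge k\left(\frac12-O\Big(\sqrt{\tfrac{\log m}{l}}\Big)\right).$$

**Proof.** Follow the proof of Lemma 4 with $d=k$. Each minor is a linear combination of at most $(k+1)!$ real exponentials in $\sigma^{-2}$. It either vanishes identically or has fewer than $(k+1)!$ zeros. By (6), at most $2P(k+1)!+1=\exp(O(k\log m))$ functions occur. Apply (11) and a union bound. ∎

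### 4.2 Coding Matrix Design

With enough samples per class, the best count is an exact combinatorial property of the matrix.

**Corollary 2.** If the columns of $M$ are distinct up to sign and $n\ge l$, then $l\,\nu(M)$ equals the least size of a teaching plan for $M$.

**Proof.** Combine Lemmas 1(i) and 2. ∎

For example, one-versus-all with $n\ge k\ge4$ has $\nu(M)=2$. In any plan, the first column needs one class and every later column needs at least two. The last column needs three, because on any two classes it agrees up to sign with another column. The total $2k$ is attained by $T_1=\{1\}$, $T_s=\{s,k\}$ for $1<s<k$, and $T_k=\{1,2,k\}$.

## 5 Conclusion

With the best shared kernel, a random code needs $\Theta(\log l)$, then $(1+o(1))k/\log n$, and then $(1/2+o(1))k$ support vectors per column as its length grows. The first regime is governed by teaching plans. In the second, each support vector supplies about $\log n$ labels, which is the most that counting allows. In the third, adapting the kernel to the code gives no gain to first order. The constant in the first regime and the precise growth inside the two transition windows remain open.
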